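# How much generalized kernel two-sample tests can gain over the maximum mean discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized kernel tests of Song and Chen use the two within-sample kernel averages separately, and they can be far more powerful than the maximum mean discrepancy (MMD) test. We ask how large this gain can be, and whether a better kernel would let the MMD catch up. Both samples have size $n$.

For every dimension $d\ge49$ and every $n_0$ above a constant, we construct two distributions that the generalized tests, with their default kernel, distinguish at all $n\ge n_0$. The MMD permutation test has nearly trivial power against them until $n$ is of order $d^{1/2}(n_0^2+d)$. This holds for every radial kernel, fixed or rescaled by the median heuristic, even one chosen with knowledge of the distributions.

We also prove a converse for the Gaussian kernel with the population median bandwidth. Given $\eta>0$, if a generalized test has sufficiently small error probabilities at all $n\ge n_0$, then of order $d^{1/2+\eta}(n_0^2+d)$ observations suffice for the MMD test.

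## 1. Introduction

### 1.1. Background

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent observations in $\mathbb R^d$, and consider testing $P=Q$. For a symmetric kernel $k$, let $\alpha$, $\beta$ and $\gamma$ be the averages of $k$ over pairs within the first sample, within the second sample, and between the samples. Put
$$T=\alpha+\beta-2\gamma,\qquad D=\alpha-\beta .$$
The MMD test (Gretton et al., 2012) rejects for large $T$.

Song and Chen (2024) noticed that $\alpha-\gamma$ and $\beta-\gamma$ often cancel in high dimensions. Their statistic GPK uses both $T$ and $D$, and their fast test fGPK replaces permutations by normal critical values. They prove consistency and show large power gains in simulations, using the Gaussian kernel with the median heuristic.

Two questions remain. How many observations can $D$ save? Could the MMD test save as many by changing its kernel?

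### 1.2. A cancellation that no radial kernel removes

Call a kernel *radial* if $k(x,y)=f(\|x-y\|)$ for a real Borel function $f$. Gaussian, Laplace and Matérn kernels of the Euclidean distance are radial at every bandwidth, and so is the kernel of the energy statistic.

Suppose that only two distances occurred, with the probabilities in Table 1.

*Table 1. An ideal pattern of distances*

| | within $P$ | within $Q$ | between |
|---|---|---|---|
| long | 1 | 0 | 1/2 |
| short | 0 | 1 | 1/2 |

Then $E(T)=0$ for every $f$, whereas $D=f(\text{long})-f(\text{short})$. This pattern cannot occur exactly, since the Gaussian MMD separates distributions. We show that it can occur outside a proportion of order $1/d$ of the pairs, and that the exceptional pairs can carry arbitrarily little signal.

### 1.3. Related works and our contribution

The idea of treating within-sample summaries separately appears in Biswas and Ghosh (2014) and Chen and Friedman (2017). Chen (2026) shows, for nearest-neighbour graphs on Gaussian data, how the dimension decides which of the two components detects a change of scale.

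The closest lower bounds for the MMD are those of Zhu and Shao (2021) and Yan and Zhang (2023). They identify alternatives against which its power is trivial as $d\to\infty$. Both Taylor-expand a fixed smooth function of $\|x-y\|^2/d$, so they do not exclude a remedy by a kernel tuned to the problem. Hagrass et al. (2024) show that the MMD test with a given kernel can be minimax suboptimal, and repair it by spectral regularization.

We prove a lower bound on actual power that holds for all radial kernels on a single pair $(P,Q)$, with no smoothness, moment or definiteness assumption (Theorem 2). We also prove that no pair gives a substantially larger gap (Theorem 1). Under the conditions stated below, a sample size $n_0$ for the generalized tests corresponds in the worst case to
$$d^{1/2}(n_0^2+d)$$
for the MMD, up to a factor $d^\eta$. To our knowledge, neither bound was known.

## 2. A Limit on the Gain

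### 2.1. Notation

Let $n\ge2$. Write $(Z_1,\dots,Z_{2n})=(X_1,\dots,X_n,Y_1,\dots,Y_n)$, with labels $g_i=1$ for $i\le n$ and $g_i=-1$ otherwise. Let $k_{ij}=k(Z_i,Z_j)$ and $r_i=\sum_{j\ne i}k_{ij}$. Then
$$T=\sum_{i\ne j}w_{ij}k_{ij},\qquad w_{ij}=\kappa g_ig_j+\kappa',\qquad D=\frac1{n(n-1)}\sum_ig_ir_i. \tag{1}$$
Here $n^{-2}\le\kappa\le2n^{-2}$ and $|w_{ij}|\le2n^{-2}$. Also $\sum_{j\ne i}w_{ij}=0$ for each $i$, and $\sum_{i\ne j}|w_{ij}|=4$.

We use $\Pr$ and $E$ for sampling, and $\mathsf{pr}$ for a uniform permutation $\pi$ of the pooled data. The permutation test based on $S$ rejects at level $a$ if $\mathsf{pr}(S^\pi\ge S)\le a$. Under permutation, $T$ and $D$ are centred and uncorrelated. If $V_T$ and $V_D$ are their permutation variances, Song and Chen's statistic is
$$\mathrm{GPK}=T^2/V_T+D^2/V_D,$$
where we set $0/0=0$. The *MMD test* and the *GPK test* are the permutation tests based on $T$ and GPK.

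Let $z_a$ be the upper normal $a$-quantile. The *fGPK test* rejects if $|D|/V_D^{1/2}>z_{a/6}$, or if one of two other standardized linear combinations of $T$ and $D$ exceeds $z_{a/3}$. The square of each of these three statistics is at most GPK.

Let $R=(P+Q)/2$. A *population median bandwidth* is a positive median $\ell$ of $\|Z-Z'\|$, for independent $Z,Z'\sim R$. The *median heuristic* uses the median $\hat\ell$ of the pooled distances. The Gaussian kernel with bandwidth $\ell$ is $\exp\{-\|x-y\|^2/(2\ell^2)\}$. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.2. Signal and noise

Write the Hoeffding decomposition of a bounded kernel under $R$ as
$$k(x,y)=k_0+h(x)+h(y)+k_c(x,y).$$
Let $\sigma^2=E\,k_c(Z,Z')^2$. Let $v$ and $\theta$ be the variances under $R$ of $h(x)$ and of $\int k(x,y)\,d(P-Q)(y)$.

**Lemma 1.** *With an absolute constant $C$,*
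$$\operatorname{Var}(T)+E(V_T)\le C\Big(\frac\theta n+\frac{\sigma^2}{n^2}\Big),\qquad \operatorname{Var}(D)+E(V_D)\le C\Big(\frac{v+\theta}n+\frac{\sigma^2}{n^2}\Big).$$
*Moreover, given $a,\varepsilon\in(0,1)$, there is $C'$ such that the following hold at level $a$.*

- *If $ET>0$ and $(ET)^2$ exceeds $C'$ times the first bound, the MMD test has power at least $1-\varepsilon$.*
- *If $(ED)^2$ exceeds $C'$ times the second bound, the GPK and fGPK tests have power at least $1-\varepsilon$.*

This is an instance of the two-moments method; see Kim et al. (2022). The dimension enters through the next bound.

**Lemma 2.** *For the Gaussian kernel with a population median bandwidth, $\sigma\ge1/\{40e(d+1)^{1/2}\}$.*

Supplement A proves both lemmas.

### 2.3. The sample size that suffices for the MMD

**Theorem 1.** *For each $\eta\in(0,1]$ there is $a_0>0$ with the following property. Let $P,Q$ be distributions on $\mathbb R^d$, and use the Gaussian kernel with a population median bandwidth. Suppose that the GPK test or the fGPK test, at level $a_0$, has power at least $1-a_0$ for every $n\ge n_0$.*

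*Then, for all $a,\varepsilon\in(0,1)$, the MMD test at level $a$ has power at least $1-\varepsilon$ whenever*
$$n\ge C(\eta,a,\varepsilon)\,d^{1/2+\eta}(n_0^2+d).$$

The order can be anticipated as follows. If $ET=\Delta^2$, then $|ED|\le2\Delta$, and both statistics have noise of order at least $\sigma/n$. This suggests that GPK needs at least $\sigma/\Delta$ observations, against $\sigma/\Delta^2=(\sigma/\Delta)^2/\sigma$ for the MMD.

That calculation is not a proof, because population moments may be driven by events absent from a typical sample. Rare pairs account for the additional term $d$. Rare observations force us to choose carefully a sample size at which GPK fails, which costs the factor $d^\eta$. The proof is in Supplement B.

## 3. An Extremal Example

### 3.1. A lower bound for all radial kernels

**Theorem 2.** *For all $a,\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. For every $d\ge49$ and $n_0\ge C$, there are compactly supported distributions $P,Q$ on $\mathbb R^d$, with a unique population median bandwidth $\ell$, such that at level $a$:*

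*(a) The GPK and fGPK tests, with the Gaussian kernel of bandwidth $\ell$ or $\hat\ell$, have power at least $1-\varepsilon$ for every $n\ge n_0$. The same is true for every $n$ with $C\le n\le c\,d^{1/2}$.*

*(b) For every real Borel function $f$, the MMD test with kernel $f(\|x-y\|)$ or $f(\|x-y\|/\hat\ell)$ has power at most $a+\varepsilon$ for every*
$$n\le c\,d^{1/2}(n_0^2+d).$$

**Remark 1.** In (b), $f$ may depend on $P$, $Q$ and $n$. By conditioning, it may also be learned from an independent training set of any size.

**Remark 2.** In a fixed dimension $d\ge49$, the two theorems match up to constants: the generalized tests can reduce the sample size to its square root, and no further. For bounded $n_0$, the MMD can need of order $d^{3/2}$ observations, and Theorem 1 shows that no larger exponent is valid for all $a$ and $\varepsilon$.

**Remark 3.** Fix a large $d$ and let $n_0\to\infty$. By the second range in (a), GPK succeeds at a fixed sample size while the requirement of the MMD grows without bound. So Theorem 1 would be false if it assumed power at only one sample size. In particular, the power of GPK need not be monotone in $n$.

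### 3.2. The construction

Let $M$ be the largest prime power congruent to 3 modulo 4 with $M\le d/7$. The numbers $7,27,243,\dots$ are such prime powers, so $M\ge\max(7,d/63)$.

Let $A$ be the adjacency matrix of the Paley tournament: $A_{ij}=1$ if $i-j$ is a nonzero square in the field of order $M$, and $A_{ij}=0$ otherwise. It has three classical properties (Paley, 1933; Reid and Brown, 1972):

- $A_{ij}+A_{ji}=1$ for $i\ne j$.
- Every row and every column has $(M-1)/2$ ones.
- Two distinct columns have $(M-3)/4$ ones in common.

Let $b^2=8/(M+1)$ and $0<u\le1/2$. For a *cluster* $j\le M$, a *type* $s=\pm1$ and a unit vector $z\in\mathbb R^6$, define
$$x(j,s,z)=\big(bAe_j-su\,e_j,\ \tfrac12e_j\otimes z\big)\in\mathbb R^{7M}\subset\mathbb R^d .$$
Since $\|Ae_i-Ae_j\|^2=(M+1)/2$ for $i\neq j$,
$$\|x(i,s,z)-x(j,t,z')\|^2=\begin{cases}\frac92+2u^2+2bu\,\xi,& i\ne j,\\[2pt] \frac12(1-z^\top z')+4u^2\,1\{s\ne t\},& i=j,\end{cases}\tag{2}$$
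where $\xi=sA_{ij}+tA_{ji}\in\{-1,1\}$. Call these pairs *far* and *near*, respectively. The length of a far pair records the type of just one of its endpoints, and the tournament decides which.

Let $P_s$ be the law of $x(j,s,z)$ with $j$ and $z$ independent and uniform. The far pairs of $(P_+,P_-)$ follow Table 1 exactly. For a small constant $\delta$, put
$$P=\frac{1+\delta}4P_++\frac{3-\delta}4P_-,\qquad Q=\frac{1-\delta}4P_++\frac{3+\delta}4P_-. \tag{3}$$

Let $\mathcal K$ be the class of kernels that equal $\lambda\xi$ on far pairs, for some real $\lambda$, and a Borel function of the distance on near pairs. Every radial kernel lies in $\mathcal K$ after subtraction of a constant, which does not change the tests. The class is also closed under the truncation $k\mapsto k1\{|k|\le\tau\}$. Write $[y]_\tau=\min(y^2,\tau^2)$.

**Lemma 3.** *Let $k\in\mathcal K$, and let $Z_1,\dots,Z_4$ be independent with law $R$. The following hold with an absolute constant $C$.*

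*(i) For $Z\sim P_t$, the law of $k(x,Z)$ depends on $x$ only through its type $s$. Its mean, when it exists, is denoted by $\bar k_{st}$.*

*(ii) If $E\,k(Z_1,Z_2)^2<\infty$, then $\Gamma=\bar k_{++}+\bar k_{--}-2\bar k_{+-}$ satisfies*
$$|\Gamma|\le Cu^2M^{-1/2}\{E\,k(Z_1,Z_2)^2\}^{1/2}.$$

*(iii) If $H=k_{13}-k_{14}-k_{23}+k_{24}$, then $E[k_{13}]_\tau\le C\,E[H]_\tau$ for all $\tau>0$.*

Part (ii) gives the rate in Theorem 2. To turn it into a statement about power for kernels with arbitrary tails, we couple the data with a null sample. Parts (i) and (ii) show that the coupling barely moves the statistic. Part (iii) leads to anti-concentration of its permutation distribution, so the $p$-value barely moves either. Supplements C and D give the proofs.

**Remark 4.** The constants are not optimized, and we do not know whether $d^\eta$ can be removed from Theorem 1. Theorem 2 does not cover tests that aggregate many kernels on the same data. Some restriction such as radiality is needed, since a kernel allowed to depend arbitrarily on $(P,Q)$ could read off the types.

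## Supplementary material

### A. Proofs of Lemmas 1 and 2

Let $k^*_{ij}$ be the residuals from the least-squares fit of $(k_{ij})_{i\ne j}$ by an array $c_i+c_j$. This is the U-centring of Székely and Rizzo (2014). The residuals have zero row sums, and $T=\kappa\sum_{i\ne j}g_ig_jk^*_{ij}$.

Under permutation, $g_1g_2$ has mean $m_2=-1/(2n-1)$, and $g_1g_2g_3g_4$ has mean $m_4=3/\{(2n-1)(2n-3)\}$. Expanding the squares gives
$$V_T=2\kappa^2(1-2m_2+m_4)\sum_{i\ne j}k_{ij}^{*2},\qquad V_D=\frac{2n}{2n-1}\,\frac{\sum_i(r_i-\bar r)^2}{n^2(n-1)^2}. \tag{4}$$

*Proof of Lemma 1.* We have $P,Q\le2R$. The function $\int k_c(x,\cdot)\,dP=-\int k_c(x,\cdot)\,dQ$ has mean zero and variance $\theta/4$ under $R$. By Hoeffding's variance formula, each of $\alpha,\beta,\gamma$ computed with $k_c$ has variance at most $C(\theta/n+\sigma^2/n^2)$. The variance bounds now follow from
$$T(k)=T(k_c),\qquad D(k)=\frac2n\sum_{i\le n}\{h(X_i)-h(Y_i)\}+D(k_c). \tag{5}$$

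Since $\sum k_{ij}^{*2}\le\sum k_c(Z_i,Z_j)^2$, (4) gives $EV_T\le C\sigma^2/n^2$.

Up to a term common to all $i$, we have $r_i=(2n-2)h(Z_i)+\sum_{j\ne i}k_c(Z_i,Z_j)$. Given $Z_i$, the last sum has independent terms and mean $\pm\int k_c(Z_i,\cdot)\,dP$. Its second moment is therefore at most $Cn\sigma^2$, and (4) gives the bound on $EV_D$.

For the power statements, Chebyshev's and Markov's inequalities make $T/V_T^{1/2}$, respectively $|D|/V_D^{1/2}$, exceed any given constant with probability at least $1-\varepsilon$ when $C'$ is large. The MMD $p$-value is at most $V_T/T^2$ when $T>0$, and the GPK $p$-value is at most $2/\mathrm{GPK}$. ∎

For the Gaussian kernel, write $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\|\phi\|=1$. Let $\mu_P$ and $\Sigma_P$ be the mean and covariance operator of $\phi$ under $P$, and similarly for $Q$ and $R$. Put $\mu=\mu_P-\mu_Q$ and $\Delta=\|\mu\|$. Then
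$$\Sigma_R=\tfrac12(\Sigma_P+\Sigma_Q)+\tfrac14\mu\otimes\mu,\qquad \sigma=\|\Sigma_R\|_{\rm HS}\le1,\qquad ET=\Delta^2,\qquad\theta\le\sigma\Delta^2. \tag{6}$$

*Proof of Lemma 2.* Rescale so that $\ell=1$. By Fubini's theorem, some closed unit ball has $R$-mass at least $1/2$. Translate its centre to the origin.

The Taylor series of $e^{x^\top y}$ gives a feature map whose first $d+1$ coordinates are $\phi_0(x)=e^{-\|x\|^2/2}(1,x)$. Hence
$$\sigma\ge\frac{\operatorname{tr}\operatorname{Cov}_R(\phi_0)}{(d+1)^{1/2}}=\frac{E\|\phi_0(Z)-\phi_0(Z')\|^2}{2(d+1)^{1/2}}.$$
With probability at least $1/4$, we have $\|Z-Z'\|\ge1$ and one of the two points lies in the ball.

Suppose that $\|x\|\le1\le\|x-y\|$, and put $p=e^{-\|x\|^2/2}$ and $q=e^{-\|y\|^2/2}$. Then $\|px-qy\|\ge q-|p-q|\ge p-2|p-q|$. By the Cauchy–Schwarz inequality, $\|\phi_0(x)-\phi_0(y)\|^2\ge p^2/5\ge1/(5e)$. ∎

### B. Proof of Theorem 1

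We first show that, once $n\sigma$ is large, a typical sample contains noise of the population order.

**Lemma 4.** *Suppose that $\Delta^2\le\sigma$ and $n\sigma\ge1$. Let $|I|,|J|\le2n$, and let*
$$H_{ij}=\langle\phi(F_i)-\phi(F_i'),\ \phi(G_j)-\phi(G_j')\rangle\qquad(i\in I,\ j\in J),$$
*where all the points are independent, each with law $P$ or $Q$. Suppose that each law occurs at least $n/8$ times among the $F_i,F_i'$, and at least $n/8$ times among the $G_j,G_j'$. Put $S_2=\sum_{i,j}H_{ij}^2$ and $S_4=\sum_i(\sum_jH_{ij}^2)^2$. Then*
$$\Pr\{S_2<(n\sigma)^2/128\}\le C/(n\sigma),\qquad ES_4\le C(n\sigma)^3 .$$

*Proof.* By (6), the second-moment operator of each difference is at most $4\Sigma_R$. The sum of these operators over $I$, or over $J$, is at least $n(\Sigma_P+\Sigma_Q)/8$. Also $\|\Sigma_P+\Sigma_Q\|_{\rm HS}\ge2\sigma-\Delta^2/2\ge\sigma$. Hence $ES_2\ge(n\sigma)^2/64$.

Next, $H_{ij}^2\le16$ and $EH_{ij}^2\le16\sigma^2$. The conditional mean of $H_{ij}^2$ given either pair is at most $16\sigma$. Thus $ES_4\le C(n^2\sigma^2+n^3\sigma^3)$.

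Entries in different rows and columns are independent. So $\operatorname{Var}(S_2)$ is at most $ES_4$ plus its analogue for columns, and Chebyshev's inequality finishes the proof. ∎

For a fixed matrix $H$ and a vector $\zeta$ of independent uniform signs, $E\|H\zeta\|_2^4\le3S_2^2$. The Paley–Zygmund and Khintchine inequalities give
$$\Pr(\|H\zeta\|_2^2\ge S_2/2)\ge1/12,\qquad E\|H\zeta\|_4^4\le3S_4. \tag{7}$$

Let $n_1=\lceil n_0+B/\sigma\rceil$, where $B$ is a large constant, depending on $\eta$, to be fixed last. All other constants in Steps 1–3 depend on $\eta$ at most, and not on $B$. We shall prove that
$$\Delta>\sigma^{1+\eta}/(2n_1). \tag{8}$$
This suffices. By Lemma 1 and (6), the MMD test has the required power for $n\ge C(a,\varepsilon)\sigma/\Delta^2$. By (8) and Lemma 2, $\sigma/\Delta^2\le4n_1^2\sigma^{-1-2\eta}\le C(\eta)d^{1/2+\eta}(n_0^2+d)$.

Suppose that (8) fails.

**Step 1: choice of a sample size.** Let
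$$U_i=h(X_i)-h(Y_i)=\langle\mu_R,\phi(X_i)-\phi(Y_i)\rangle.$$
These are independent copies of a variable $U$ with $|U|\le2$ and $|EU|\le\Delta$. As in the theory of self-normalized sums (Griffin, 2002), we compare two truncated moments:
$$\psi(\tau)=E\min(U^2/\tau^2,|U|/\tau),\qquad\chi(\tau)=E\min(U^2/\tau^2,1).$$
We claim that there are $n\ge n_1$ and $\tau\ge\sigma$ such that
$$n\psi(\tau)\le1,\qquad n\Delta\le\tau,\qquad n\Delta^2\le\sigma,\qquad\text{and either }\tau=\sigma\text{ or }n\chi(\tau)\ge\eta/2. \tag{9}$$

If $n_1\psi(\sigma)\le1$, take $n=n_1$ and $\tau=\sigma$.

Otherwise, let $\tau_0>\sigma$ solve $n_1\psi(\tau_0)=1$. Let $\tau$ be the smallest number in $[\tau_0,\infty)$ with $\chi(\tau)\ge\eta\psi(\tau)$. Since $\chi=\psi$ on $[2,\infty)$, we have $\tau\le\max(\tau_0,2)$.

The locally Lipschitz function $m(y)=y\psi(y)$ satisfies, almost everywhere on $(\tau_0,\tau)$,
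$$-m'(y)=E(U^2y^{-2}1\{|U|<y\})\le\chi(y)\le\eta\, m(y)/y.$$
Therefore
$$m(\tau)\ge m(\tau_0)(\tau_0/\tau)^\eta\ge(\sigma/n_1)(\sigma/2)^\eta\ge\Delta .$$

Take $n=\lfloor1/\psi(\tau)\rfloor\ge n_1$. Then $1/2\le n\psi(\tau)\le1$, so $n\chi(\tau)\ge\eta/2$ and $n\Delta\le nm(\tau)\le\tau$. If $\tau\le2$, then $n\Delta^2\le2\Delta\le\sigma$. If $\tau>2$, then $n=n_1$, and again $n\Delta^2\le\sigma$. This proves (9). We work with this $n$ from now on.

**Step 2: GPK is bounded with probability bounded away from zero.** Splitting each $U_i$ according to whether $|U_i|\le\tau$ gives
$$E\Big|\sum_iU_i\Big|\le n\Delta+\tau\{n\psi(\tau)\}^{1/2}+2\tau n\psi(\tau)\le4\tau .$$
The kernel $k_c$ has mean $\Delta^2/4$ under both $P\times P$ and $Q\times Q$, so $ED(k_c)=0$. By (5), (6), (9) and Lemma 1,
$$E|D|\le C\tau/n,\qquad ET^2+EV_T\le C\sigma^2/n^2. \tag{10}$$

We now bound the denominators from below. Split the pairs $(X_i,Y_i)$ into the first $\lfloor n/2\rfloor$, indexed by $I$, and the rest, indexed by $J$. The resulting matrix $H$ of Lemma 4 is unchanged when $k_{ij}$ is replaced by $k_{ij}^*$. Hence $S_2\le4\sum k_{ij}^{*2}$, and (4) gives
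$$\Pr(V_T\ge c\sigma^2/n^2)\ge1-C/B. \tag{11}$$

For $V_D$, put
$$\rho_i=r_i-r_{n+i}=\sum_{j\le n,\,j\ne i}\langle\phi(X_i)-\phi(Y_i),\ \phi(X_j)+\phi(Y_j)\rangle .$$
By (4), $V_D\ge c\|\rho\|^2/n^4$. We bound $\|\rho\|$ in two ways.

First, redraw independently the observations in the pairs indexed by $J$, and let $\rho'$ be the new vector. The difference between the feature vector of an observation and that of its copy is symmetrically distributed. So $(\rho_i-\rho_i')_{i\in I}$ has the law of $H\zeta$, for a matrix $H$ covered by Lemma 4. By (7), its norm is at least $n\sigma/16$ with probability at least $1/24$ when $B$ is large. Since $\rho$ and $\rho'$ have the same law,
$$\Pr(\|\rho\|\ge n\sigma/32)\ge1/48.$$

Second, write $\rho_i=2(n-1)U_i+\rho_i^\circ$. Given $(X_i,Y_i)$, the remainder $\rho_i^\circ$ is a sum of independent centred terms, and $E\|\rho^\circ\|^2\le8n^2\sigma^2$. Suppose that $\tau>\sigma$. By (9) and the Paley–Zygmund inequality for $\sum_i\min(U_i^2/\tau^2,1)$,
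$$\Pr\Big(\sum_iU_i^2\ge\eta\tau^2/4\Big)\ge\eta/12 .$$
If $\tau/\sigma$ exceeds a suitable constant, the triangle and Markov inequalities then give $\|\rho\|\ge cn\tau$ with probability at least $\eta/24$. For smaller $\tau/\sigma$, we use the first bound. In all cases,
$$\Pr(V_D\ge c\tau^2/n^2)\ge c. \tag{12}$$

By (10)–(12) and Markov's inequality, there are $q,K,x>0$, depending only on $\eta$, such that for all large $B$,
$$\Pr\{\mathrm{GPK}\le K\ \text{ and }\ KV_T\le x^2\sigma^2/n^2\}\ge2q. \tag{13}$$
On this event, fGPK does not reject at level $a_0$ if $z_{a_0/3}>K^{1/2}$.

**Step 3: the permutation $p$-value is not small.** For each permutation, pair the $i$th and $(n+i)$th permuted observations. Split the pairs into $I$ and $J$ as before, and form $H$. Call the permutation *good* if $S_2\ge(n\sigma)^2/128$ and $S_4\le(n\sigma)^{7/2}$.

Since $n\ge B$, at least half of all permutations meet the counting condition of Lemma 4 when $B$ is large. Each of these is good with probability at least $1-CB^{-1/2}$. By Markov's inequality, at least a quarter of all permutations are good, except on an event of probability at most $CB^{-1/2}\le q$.

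Fix a good permutation, and swap the members of each pair according to independent uniform signs $(\zeta_I,\zeta_J)$. By (1),
$$T(\zeta_I,\zeta_J)-T(-\zeta_I,\zeta_J)=4\kappa\,\zeta_I^\top H\zeta_J .$$
By (7), with probability at least $1/24$ we have both $\|H\zeta_J\|_2\ge n\sigma/16$ and $\|H\zeta_J\|_4^4\le72S_4$. Given such a $\zeta_J$, the Berry–Esseen theorem shows that $|\zeta_I^\top H\zeta_J|\ge xn\sigma$ with probability at least $2\Phi(-16x)-CB^{-1/8}$.

Fix $B$ large enough for this to exceed $\Phi(-16x)$, and for all the earlier requirements. A uniform permutation followed by random swaps is still uniform. So, with probability at least $1-q$,
$$\mathsf{pr}(|T^\pi|\ge x\sigma/n)\ge\Phi(-16x)/192 .$$

On the event in (13), $|T^\pi|\ge x\sigma/n$ implies $\mathrm{GPK}^\pi\ge K\ge\mathrm{GPK}$. Thus the GPK $p$-value is at least $\Phi(-16x)/192$ with probability at least $q$.

For small enough $a_0=a_0(\eta)$, both tests therefore have power at most $1-q<1-a_0$ at a sample size $n\ge n_0$. This contradiction proves (8). ∎

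### C. Proof of Lemma 3

(i) By (2), the pair $(x,Z)$ is far with $\xi=s$ with probability $(M-1)/(2M)$, and far with $\xi=t$ with the same probability. Otherwise it is near, and $z^\top z'$ has a law that does not depend on $z$.

(ii) Far pairs contribute $(1-1/M)\lambda(s+t)/2$ to $\bar k_{st}$, and this cancels in $\Gamma$.

The variable $(1-z^\top z')/2$ has density $q(y)\propto\{y(1-y)\}^{3/2}$ on $[0,1]$. The function $q^{1/2}$ is absolutely continuous on $\mathbb R$, with a square-integrable derivative. Hence $q_u(y)=q(y-4u^2)$ satisfies $\|q^{1/2}-q_u^{1/2}\|_2\le Cu^2$.

On near pairs, write $k$ as a function $f$ of the squared distance. By the Cauchy–Schwarz inequality,
$$|\Gamma|=\frac2M\Big|\int f\,(q-q_u)\Big|\le\frac{Cu^2}M\Big\{\int f^2(q+q_u)\Big\}^{1/2}.$$
Two draws from $R$ differ in type with probability $3/8$. So $E\,k(Z_1,Z_2)^2\ge3(8M)^{-1}\int f^2(q+q_u)$, which gives (ii).

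(iii) Let $j_1,\dots,j_4$ be the four clusters. They are distinct with probability at least $1/3$. Given this, $A_{j_1j_3}\ne A_{j_1j_4}$ with probability at least $1/2$. In that case, changing the type of $Z_1$ changes $H$ by $2|\lambda|$, so $|H|\ge|\lambda|$ with conditional probability at least $1/4$. Thus $[\lambda]_\tau\le24E[H]_\tau$, which handles far pairs.

Given $j_1=j_3$, there is no other coincidence of clusters with probability at least $1/2$, independently of $k_{13}$. Then $|k_{13}|\le|H|+3|\lambda|$, so $[k_{13}]_\tau\le2[H]_\tau+18[\lambda]_\tau$. Taking expectations handles near pairs. ∎

### D. Proof of Theorem 2

We use the distributions (3), choosing $\delta$ in D.1 and $u$ in D.3.

Let $\ell^2=9/2+2u^2-2bu$. A pair drawn from $R$ is at distance $\ell$ with probability $3(1-1/M)/4\ge9/14$, so $\ell$ is the unique population median. The proportion of pooled pairs at this distance has the same mean, and has variance $O(1/n)$. Hence
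$$\Pr(\hat\ell\ne\ell)\le C/n. \tag{14}$$

#### D.1. The MMD test

We use the following result of Razborov and Viola (2013). It is the degree-two case of Theorem 1.3 in the arXiv version of Meka et al. (2016).

> Consider a multilinear polynomial of degree two in independent uniform signs. Suppose that it has $r$ quadratic monomials on pairwise disjoint variables, each with a coefficient of absolute value at least one. Then it falls in any open interval of length one with probability at most $Cr^{-1/16}$.

Fix $k\in\mathcal K$ and an integer $L$, and suppose first that $n\ge2L$. Put $\nu=\lfloor n/(2L)\rfloor\ge n/(4L)$. The constants in Steps 1–3 are absolute.

**Step 1: a coupling and a scale.** Let $Z^0=(Z_1^0,\dots,Z_{2n}^0)$ consist of independent draws from $R$. Flag each index independently with probability $\delta$. Replace each flagged observation by a fresh draw, from $(P_++P_-)/2$ in the first sample and from $P_-$ in the second. The result $Z$ has law $P^n\times Q^n$.

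Under $R\times R$, if $\Pr(k\ne0)>\nu^{-2}$, choose $\tau>0$ by continuity so that
$$E[k]_\tau=\tau^2/\nu^2 .$$
Otherwise put $\tau=0$. In both cases $\Pr(|k|>\tau)\le\nu^{-2}$.

Let $\mathcal E$ be the event that $|k|>\tau$, in $Z$ or in $Z^0$, on some pair with a flagged index. The replacement laws are at most $2R$, so
$$\Pr(\mathcal E)\le C\delta n^2/\nu^2\le C\delta L^2. \tag{15}$$
If $\tau=0$, then $Z$ and $Z^0$ have the same $p$-value outside $\mathcal E$. In Steps 2 and 3 we assume $\tau>0$.

**Step 2: anti-concentration under the null.** Form $2L$ disjoint blocks, each consisting of $\nu$ of the pairs $(X_i^0,Y_i^0)$. Let
$$H_{ij}=k(X_i^0,X_j^0)-k(X_i^0,Y_j^0)-k(Y_i^0,X_j^0)+k(Y_i^0,Y_j^0).$$
For two blocks $I,J$, put $G_{IJ}=\sum_{i\in I,j\in J}H_{ij}$ and $S=\sum_{i\in I,j\in J}[H_{ij}]_\tau$.

Lemma 3(iii) gives $ES\ge c\tau^2$. Each type has probability at least $1/4$, so by Lemma 3(i) the conditional mean of $[H_{ij}]_\tau$ given either pair is at most $64\tau^2/\nu^2$. Expanding the square gives $ES^2\le\tau^2ES+(64\tau^2)^2\le C\tau^4$. By the Paley–Zygmund inequality, $\sum H_{ij}^2\ge S\ge c\tau^2$ with probability at least $c$.

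Swapping within pairs preserves the law of $Z^0$. So $G_{IJ}$ has the law of $\sum\zeta_i\zeta_jH_{ij}$, for independent uniform signs. Given $H$, this sum has second moment $\sum H_{ij}^2$ and fourth moment at most $9(\sum H_{ij}^2)^2$. The Paley–Zygmund inequality now gives an absolute $c_1>0$ such that
$$\Pr(|G_{IJ}|\ge c_1\tau)\ge c_1 .$$

Group the blocks into $L$ disjoint couples, whose values $G_{IJ}$ are independent. Except with probability $C/L$, at least $c_1L/2$ couples have $|G_{IJ}|\ge c_1\tau$.

Now give each block one random sign, and swap all its pairs if that sign is negative. By (1), $T$ becomes a quadratic polynomial in these signs, in which blocks $I,J$ have coefficient $2\kappa G_{IJ}$. Put $t_0=c_1\tau/n^2$. By the Razborov–Viola theorem, the largest conditional probability of an open interval of length $2t_0$ has expectation at most $CL^{-1/16}$.

A uniform permutation followed by these swaps is uniform, and a permuted $Z^0$ has the law of $Z^0$. Since $T(Z^0)$ is fixed given the data, it follows that
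$$\Pr\{|T^\pi(Z^0)-T(Z^0)|<t_0\}\le CL^{-1/16}, \tag{16}$$
where the probability includes $\pi$.

**Step 3: the coupling moves the statistic little.** Fix any permutation $\pi$, and let $w_{ij}^\pi$ be the corresponding weights. Outside $\mathcal E$, the difference $T^\pi(Z)-T^\pi(Z^0)$ is unchanged if $k$ is replaced by $\tilde k=k1\{|k|\le\tau\}$. This kernel lies in $\mathcal K$, and $E\tilde k^2\le\tau^2/\nu^2$ under $R\times R$.

For points $x,y$ of types $s,t$, write
$$\tilde k(x,y)=b_0+b_1(s+t)+\Gamma st/4+k^\circ(x,y),$$
where the first three terms form the mean of $\tilde k$ given the types. The first two do not contribute to $T^\pi$, because the weights have zero row sums.

The third term changes $T^\pi$ by at most $2|\Gamma|$. By Lemma 3(ii), $2|\Gamma|\le Cu^2M^{-1/2}\tau/\nu$. This is at most $t_0/4$ provided that
$$n\le cM^{1/2}/(Lu^2). \tag{17}$$

The last term contributes a difference of two sums, over pairs with a flagged index, of $w_{ij}^\pi k^\circ(Z_i,Z_j)$ and of $w_{ij}^\pi k^\circ(Z_i^0,Z_j^0)$. Condition on the flags and on all the types. By Lemma 3(i), distinct unordered pairs give uncorrelated, centred terms within each sum. Also, $k^\circ$ has conditional second moment at most $16\tau^2/\nu^2$. Each sum therefore has second moment at most
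$$Cn^{-4}\cdot\delta n^2\cdot\tau^2/\nu^2\le C\delta L^2t_0^2 .$$
By (15) and Chebyshev's inequality, under (17),
$$\Pr\{|T^\pi(Z)-T^\pi(Z^0)|\ge t_0/2\}\le C\delta L^2. \tag{18}$$

**Step 4: the $p$-values are close.** Let $p$ and $p^0$ be the $p$-values of $Z$ and $Z^0$. Apply (18) to a uniform permutation and to the identity, and use (16). The comparisons $T^\pi\ge T$ then agree for $Z$ and $Z^0$, except with probability $C(L^{-1/16}+\delta L^2)$. Hence
$$E|p-p^0|\le C(L^{-1/16}+\delta L^2).$$
By (15), this also holds when $\tau=0$. Since $p^0$ is a valid $p$-value,
$$\Pr(p\le a)\le a+\varepsilon/3+(3/\varepsilon)E|p-p^0| .$$

Choose $L$ large and then $\delta$ small, both depending only on $\varepsilon$, so that:

- the last term above is at most $\varepsilon/3$;
- the bound (14) is at most $\varepsilon/3$ for $n\ge2L$;
- $4L\delta\le\varepsilon$.

For $n\ge2L$ satisfying (17), the power is then at most $a+\varepsilon$, with or without rescaling by $\hat\ell$. For $n<2L$, we have $\Pr(Z\ne Z^0)\le\varepsilon$, so every permutation test has power at most $a+\varepsilon$.

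#### D.2. The generalized tests

Take the Gaussian kernel with bandwidth $\ell$, and subtract a constant so that it lies in $\mathcal K$. Both squared far distances lie in $[7/2,6]$, and they differ by $4bu$. Thus $\lambda<0$, and $|\lambda|$ is of exact order $uM^{-1/2}$.

Far pairs contribute $(1-1/M)\lambda\delta$ to $ED$. Near pairs contribute a nonpositive amount, because mixed types are more frequent under $P\times P$ than under $Q\times Q$, and the kernel decreases with distance. Hence $|ED|\ge6|\lambda|\delta/7$.

The means $\bar k_{st}$ differ from one another by at most $2|\lambda|+Cu^2/M\le C|\lambda|$. So $v+\theta\le C\lambda^2$ by Lemma 3(i). Also $\sigma^2\le Ek^2\le\lambda^2+1/M$. Therefore
$$\frac{(ED)^2}{(v+\theta)/n+\sigma^2/n^2}\ge c\,\delta^2\min(n,\,n^2u^2).$$
By Lemma 1, both tests have power at least $1-\varepsilon/3$ whenever $nu\ge C_2$, for a constant $C_2=C_2(a,\varepsilon)\ge2L$.

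Now consider the kernel that equals $\lambda\xi$ on far pairs and zero on near pairs. It has $\sigma^2\le\lambda^2$, so the same ratio is at least $c\delta^2n$. After enlarging $C_2$, both tests with this kernel have power at least $1-\varepsilon/3$ for all $n\ge C_2$.

Put $n_*=(\varepsilon M/6)^{1/2}$. If $n\le n_*$, the data contain no near pair with probability at least $1-2n^2/M\ge1-\varepsilon/3$. In that case the two kernels give the same statistics.

Together with (14), this shows that both tests, with bandwidth $\ell$ or $\hat\ell$, have power at least $1-\varepsilon$ when $n\ge C_2/u$, and also when $C_2\le n\le n_*$.

#### D.3. Choice of $u$

For $n_0\ge2C_2$, take $u=C_2/\max(n_0,n_*)\le1/2$. The two ranges in D.2 together contain every $n\ge n_0$. Since $M\ge d/63$, the second also contains the additional range in (a). This proves (a).

Finally,
$$M^{1/2}/(Lu^2)=M^{1/2}\max(n_0,n_*)^2/(LC_2^2)\ge c(a,\varepsilon)\,d^{1/2}(n_0^2+d).$$
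So (17) holds throughout the range in (b). ∎
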